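# Strong Duality for Locally Coupled Convex Programs: a Sharp Growth Threshold for the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka and Boţ proved that, under a Slater condition, a convex program in $\mathbb R^n$ with finite optimal value has the same value as its Lagrange, Fenchel and Fenchel–Lagrange duals, and that all three duals are solvable. We extend this theorem to programs in $\ell^s$, $1\le s<\infty$, with finitely many affine constraints and countably many convex ones. The latter are uniformly Lipschitz on bounded sets and are coupled along a graph of bounded degree. In addition to the Slater condition, we require a uniform margin at some bounded sequence, which need not lie in $\ell^s$.

Let $\beta$ be the growth rate of the graph, and let $\theta<1$ measure the margin. The theorem holds for all such data exactly when $\beta\theta^s<1$. In particular, it holds for every margin exactly when the growth is subexponential. In finite dimensions the method gives best possible bounds on the individual multipliers. For uniformly controlled data on a lattice, these bounds do not grow with the size of the problem.

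## 1 The locally coupled problem and its three conjugate duals

Let $V$ be a finite or countable set and let $\Omega=\prod_{v\in V}\mathbb R^{n_v}$. Fix $1\le s<\infty$, with conjugate exponent $s'$. Let $E$ be the space of all $x\in\Omega$ with $\|x\|=(\sum_v|x_v|^s)^{1/s}<\infty$. We study the primal problem

$$(P)\qquad \inf_{x\in G}f(x),\qquad G=\{x\in X: g_i(x)\le0,\ i\in I\}\neq\emptyset,$$

where $I$ is the disjoint union of two sets $N$ and $L$. The following assumptions are in force throughout.

**(A1)** $X\subseteq E$ is convex, and $\operatorname{aff}X$ is closed and has finite codimension. The function $f:E\to\mathbb R\cup\{+\infty\}$ is convex, with $\operatorname{dom}f=X$.

**(A2)** $L$ is finite, and $g_i$ is continuous and affine on $E$ for $i\in L$.

**(A3)** $N$ is finite or countable. For $i\in N$ the function $g_i:\Omega\to\mathbb R$ is convex and depends only on the blocks $x_v$ with $v$ in a nonempty set $S_i$. For some integer $\Delta\ge1$, each $S_i$ has at most $\Delta$ elements and each $v$ lies in at most $\Delta$ of the sets $S_i$. For each $R$ there is an $M$ such that
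$$|g_i(x)-g_i(y)|\le M\max_{v\in S_i}|x_v-y_v|,\qquad i\in N,$$
whenever all blocks of $x$ and $y$ have norm at most $R$.

Every convex program in $\mathbb R^n$ considered in [13] satisfies these assumptions.

By (A3), on bounded subsets of $E$ we have
$$\|(g_i(x)-g_i(y))_{i\in N}\|_s\le M\Delta\|x-y\|.\tag{1}$$
As $G\ne\emptyset$, the positive part of $g(x)$ lies in $\ell^s(I)$ for every $x\in E$. Hence, for $q\in\ell^{s'}_+(I)$, the series $\langle q,g(x)\rangle=\sum_iq_ig_i(x)$ has a value in $[-\infty,+\infty)$. By (1) it is either identically $-\infty$ or a finite continuous convex function on $E$.

Following [13], one may perturb the right-hand sides (here within $\ell^s(I)$), the argument of $f$, or both. This leads to the Lagrange, Fenchel and Fenchel–Lagrange duals

$$(P_1^*)\quad\sup_{q\in\ell^{s'}_+}d_1(q),\qquad d_1(q)=\inf_{x\in X}[f(x)+\langle q,g(x)\rangle],$$

$$(P_2^*)\quad\sup_{p\in E^*}d_2(p),\qquad d_2(p)=-f^*(p)+\inf_{x\in G}\langle p,x\rangle,$$

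$$(P_3^*)\quad\sup_{p\in E^*,\,q\in\ell^{s'}_+}d_3(p,q),\qquad d_3(p,q)=-f^*(p)+\inf_{x\in X}[\langle p,x\rangle+\langle q,g(x)\rangle].$$

We use the following result.

**Theorem A** ([13, Theorem 3]). *Let $E=\mathbb R^n$, let $I$ be finite and let $\inf(P)$ be finite. Suppose that some point of $G\cap\operatorname{rint}X$ satisfies all non-affine constraints strictly. Then $\inf(P)=\max(P_1^*)=\max(P_2^*)=\max(P_3^*)$.*

The convexity in Theorem A was relaxed in [2]. In infinite dimensions, interiority conditions on the perturbed problem are sufficient for strong duality [4, 9], and closedness conditions characterize stable strong Fenchel–Lagrange duality [1]. Those results leave open when the existence of strictly feasible points implies their hypotheses. For infinite $N$ the cone $\ell^s_+(N)$ has empty interior, so the usual Slater theorem does not apply. The strong Slater condition for infinitely many constraints (see [6]) requires a uniformly strict point in the space itself, and $E$ may contain none (Example 2). Multipliers for convex problems on graphs were constructed in a stochastic setting in [5]. Decay of sensitivities along graphs was proved in [10] under second-order and linear independence conditions.

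Theorems 2 and 3 below determine exactly on which coupling graphs a uniformly strict point outside $E$ is enough. We do not claim a condition weaker than those of [1], since our proof shows that a classical interiority condition holds. To our knowledge, the threshold, the converse in Theorem 7 and the sharp bounds of Theorem 6 are new. The use of exponential weights comes from spectral theory [3], where growth conditions also govern the independence of the exponent for linear operators [11, 12].

## 2 The comparison of the dual optimal values

**Proposition 1.** *For all $p\in E^*$ and $q\in\ell^{s'}_+$,*
$$d_3(p,q)\le d_1(q)\le\inf(P),\qquad d_3(p,q)\le d_2(p)\le\inf(P).$$

**Proof.** All four inequalities follow from $f(x)\ge\langle p,x\rangle-f^*(p)$ and from $\langle q,g(x)\rangle\le0$ on $G$. ∎

The first inequality needs no regularity condition to become an equality.

**Theorem 1.** *If $d_1(q)$ is finite, then $d_3(p,q)=d_1(q)$ for some $p\in E^*$. Hence $\sup(P_1^*)=\sup(P_3^*)$.*

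**Proof.** The function $h=\langle q,g(\cdot)\rangle$ is finite, convex and continuous. For such an $h$ and a proper convex $f$, Fenchel's theorem [4, Chapter III] states that a finite infimum of $f+h$ equals $\max_p[-f^*(p)-h^*(-p)]$. For a maximizer $p$,
$$d_1(q)=-f^*(p)+\inf_{x\in E}[\langle p,x\rangle+h(x)]\le d_3(p,q).$$
Proposition 1 gives the reverse inequality. ∎

The equality of $\sup(P_2^*)$ and $\sup(P_3^*)$ is more delicate. First, infinitely many affine constraints cannot be exempted from strictness.

**Example 1.** Take $V=\mathbb Z$, $X=E$, the constraints $\pm(x_{j+1}-x_j)\le0$, and $f(x)=\sum_jx_j/(1+|j|)$. Then $G=\{0\}$ and $\sup(P_2^*)=0$. The Lagrangian is linear. It is bounded below only if the differences $\lambda_j$ of the paired multipliers satisfy $\lambda_j-\lambda_{j-1}=1/(1+|j|)$. No bounded sequence does so, and therefore $\sup(P_3^*)=-\infty$.

We use two regularity conditions. In finite dimensions the first is the hypothesis of Theorem A.

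**(CQ)** There is an $x^0\in G$ with $g_i(x^0)<0$ for all $i\in N$. Moreover, $x^0$ has a neighbourhood in $\operatorname{aff}X$ that is contained in $X$ and on which $f$ is bounded above.

**(U)** There are $x'\in\Omega$ and $\gamma>0$ such that $\rho:=\sup_v|x'_v-x^0_v|<\infty$ and $g_i(x')\le-\gamma$ for all $i\in N$.

A *mixture* of $x^0$ and $x'$ is a point $z$ with $z_v\in\{x^0_v,x'_v\}$ for every $v$. By (A3) there is a $\Lambda\ge0$ such that $g_i\le\Lambda$ at all mixtures, for all $i\in N$. We then say that (U) holds with *ratio*
$$\theta=\frac{\Lambda}{\Lambda+\gamma}\in[0,1).$$

Join two elements of $V$ if they lie in a common set $S_i$, and write $\operatorname{dist}$ for the distance in this graph. A power $\tau^{\operatorname{dist}}$ is read as $0$ when the distance is infinite. Let $B(r)$ be the largest cardinality of a ball of radius $r$. Since $B(r+r')\le B(r)B(r')$, the *growth rate*
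$$\beta=\lim_{r\to\infty}B(r)^{1/r}\ge1$$
exists. The growth is called *subexponential* if $\beta=1$. If $N$ is finite, then $\beta=1$, and (CQ) implies (U) with $x'=x^0$.

**Example 2.** Let $V=\mathbb Z^D$ and $X=E$, and let $\varepsilon\in E$ have positive entries. Put
$$g_v(x)=\sum_{|u-v|=1}(x_u-x_v)^2-x_v-\varepsilon_v,\qquad v\in V.$$
For each $x\in E$ we have $g_v(x)\to0$ as $|v|\to\infty$. So $E$ contains no uniformly strict point, and $G$ has empty interior. Nevertheless, for every continuous convex $f$, (CQ) and (U) hold with $x^0=0$ and $x'\equiv1$. Here $\beta=1$.

We shall move from $x^0$ towards $x'$ by a different amount in each block. For $w\in[0,1]^V$ put
$$z(w)_v=x^0_v+w_v(x'_v-x^0_v).$$

**Lemma 1.** *Let $\varphi$ be a finite convex function of the blocks in a finite nonempty set $S$. Suppose that $\varphi(x^0)\le0$, $\varphi(x')\le-\gamma$, and $\varphi\le\Lambda$ at all mixtures. Then*
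$$\varphi(z(w))\le\Lambda\max_Sw-(\Lambda+\gamma)\min_Sw .$$

**Proof.** We use the level decomposition familiar from the Lovász extension [7]. Let $z^t$ be the mixture that takes $x'_v$ where $w_v>t$ and $x^0_v$ elsewhere. Then $z(w)=\int_0^1z^t\,dt$ in each block.

Put $m=\min_Sw$ and $a=\max_Sw$. On $S$, the point $z^t$ equals $x'$ for $t<m$ and $x^0$ for $t\ge a$. Convexity gives $\varphi(z(w))\le-m\gamma+(a-m)\Lambda$. ∎

**Proposition 2.** *Assume (CQ), and (U) with ratio $\theta$, where $\beta\theta^s<1$. Then there are $\delta>0$ and $C\in\mathbb R$ with the following property. For each $b\in\ell^s(N)$ with $\|b\|_s\le\delta$ there is a $y\in G$ such that*
$$f(y)\le C,\qquad g_i(y)\le-|b_i|\quad(i\in N).$$

**Proof.** *Step 1: the constraints in $N$.* Choose $\tau\in(\theta,1)$ with $\beta\tau^s<1$. Then
$$\kappa:=\Lambda+\gamma-\Lambda/\tau>0,\qquad Z:=\sum_{r\ge0}B(r)\tau^{sr}<\infty .$$
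For $\|b\|_s\le\kappa$ define
$$w_v=\kappa^{-1}\sup_{i\in N}|b_i|\,\tau^{\operatorname{dist}(v,S_i)}\in[0,1],$$
with $w=0$ if $N$ is empty. For each $j\in N$ we have $\min_{S_j}w\ge\tau\max_{S_j}w$ and $\min_{S_j}w\ge|b_j|/\kappa$. By Lemma 1, the point $z=z(w)$ satisfies
$$g_j(z)\le-\kappa\min_{S_j}w\le-|b_j| .$$
Replacing the supremum by a sum, we also obtain
$$\sum_vw_v^s\le\kappa^{-s}\sum_i|b_i|^s\sum_v\tau^{s\operatorname{dist}(v,S_i)}\le\kappa^{-s}\Delta Z\,\|b\|_s^s .$$
Hence $z\in E$ and $\|z-x^0\|\le C_1\|b\|_s$, with $C_1$ independent of $b$. Strictness at $x^0$ has not been used in this step.

*Step 2: the set $X$ and the constraints in $L$.* Let $A:E\to\mathbb R^m$ consist of the linear parts of the $g_i$, $i\in L$, and of finitely many continuous equations defining $\operatorname{aff}X$. The finitely supported vectors are dense in $E$, and $A(E)$ has finite dimension. So $A$ has a linear right inverse $T$ on $A(E)$ whose values are supported in one finite set $W$.

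Put $y=z-TA(z-x^0)$. Then $y\in\operatorname{aff}X$ and $g_i(y)=g_i(x^0)\le0$ for $i\in L$. Moreover, $\|y-x^0\|\le C_2\|b\|_s$. For small $\|b\|_s$, (CQ) therefore gives $y\in X$ and $f(y)\le C$.

If $i\in N$ and $S_i\cap W=\emptyset$, then $g_i(y)=g_i(z)\le-|b_i|$. Only finitely many $i\in N$ remain. For these, continuity gives $g_i(y)\le g_i(x^0)/2\le-\|b\|_s$ when $\|b\|_s$ is small. ∎

The condition $\beta\theta^s<1$ cannot be weakened on any graph, even to allow equality.

**Theorem 2.** *Let $(S_i)_{i\in N}$ be any family of sets as in (A3), and let $\theta\in(0,1)$ satisfy $\beta\theta^s\ge1$. Then there is a problem on this family, with scalar blocks, $X=E$, $L=\emptyset$ and a continuous linear $f$, that satisfies (CQ) and (U) with ratio $\theta$ and for which*
$$\sup(P_1^*)=\sup(P_3^*)=-\infty<\max(P_2^*)=\inf(P).$$

**Proof.** Put $t=\theta^s$.

*Step 1: the sums $\sum_vt^{\operatorname{dist}(u,v)}$, $u\in V$, have no finite common bound.* Suppose that $C\ge1$ is such a bound. Fix $u$ and set
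$$\sigma_r=t^r\,|\{v:\operatorname{dist}(u,v)=r\}|,\qquad T_r=\sum_{j\ge r}\sigma_j .$$
A shortest path from $u$ of length at least $r$ passes through a vertex at distance $r$ from $u$. Hence $T_r\le C\sigma_r$, and so $T_{r+1}\le\lambda T_r$ with $\lambda=1-1/C$. It follows that $\sigma_r\le C\lambda^r$, uniformly in $u$. This gives $\beta\le\max\{1,\lambda/t\}$ and $\beta t<1$, a contradiction.

*Step 2: Step 1 remains true after deleting all $S_i$ that meet a given finite set $F$.* Let $\operatorname{dist}'$ be the new distance, and let $F_j$ be the finite set of vertices within old distance $j$ of $F$. Consider an old shortest path from $u$ to a vertex $v\notin F_1$. If it avoids $F_1$, it survives the deletion. Otherwise, the part after its last vertex in $F_1$ survives, and this part starts in $F_2$. Therefore
$$\sum_vt^{\operatorname{dist}(u,v)}\le|F_1|+(1+|F_2|)\sup_y\sum_vt^{\operatorname{dist}'(y,v)},$$
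and the supremum on the right must be infinite.

*Step 3: the data.* Using Step 2, we choose successively finite families $I_m\subset N$, $m\ge1$, and indices $i_m\in I_m$ with the following properties. The sets $W_m=\bigcup_{i\in I_m}S_i$ are pairwise disjoint. The graph generated by $I_m$ on $W_m$ is connected. If $\nu(v)$ denotes the distance from $v$ to $S_{i_m}$ in that graph, then
$$Z_m:=\sum_{v\in W_m}\theta^{s\nu(v)}\ge4^{ms}.$$
To make the $m$-th choice, delete the sets meeting $W_1\cup\dots\cup W_{m-1}$ and take a vertex $u$ whose sum exceeds $4^{ms}$. Let $I_m$ consist of the indices along finitely many shortest paths from $u$ whose end points already contribute more than $4^{ms}$. Choose $i_m\in I_m$ with $u\in S_{i_m}$.

Put $\varepsilon_m=\theta\,2^{-m}/|W_m|$ and
$$g_{i_m}(x)=\varepsilon_m-\min_{v\in S_{i_m}}x_v .$$
Suppose that $j\in I_m$ and $\nu$ is not constant on $S_j$. Then $\nu$ takes two consecutive values there. Choose $u_j\in S_j$ with the smaller value, let $C_j\subset S_j$ be the set with the larger value, and put
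$$g_j(x)=\theta x_{u_j}-\min_{v\in C_j}x_v .$$
All other $g_j$ are identically $-1$.

Let $f(x)=\langle c,x\rangle$, where $c_v=2^{-m}Z_m^{1/s-1}\theta^{(s-1)\nu(v)}$ on $W_m$ and $c_v=0$ outside these sets. The restriction of $c$ to $W_m$ has $\ell^{s'}$-norm $2^{-m}$, so $c\in E^*$.

Condition (CQ) holds with $x^0=2\varepsilon_m$ on each $W_m$ and $x^0=0$ elsewhere. At $x'\equiv1$ every constraint is at most $\theta-1$. At the mixtures, whose entries lie in $[0,1]$, every constraint is at most $\theta$. So (U) holds with ratio $\theta$.

By induction on $\nu$, each feasible $x$ satisfies $x_v\ge\varepsilon_m\theta^{\nu(v)}$ on $W_m$. Hence $0\le\inf(P)<\infty$. Also $d_2(c)=\inf(P)$.

*Step 4: the Lagrange dual.* Let $e^m$ equal $\theta^{\nu(v)}$ on $W_m$ and $0$ elsewhere. Then $\langle c,e^m\rangle=2^{-m}Z_m^{1/s}\ge2^m$. Along the ray $-re^m$, $r\ge0$, the function $g_{i_m}$ equals $\varepsilon_m+r$ and all other constraints are constant. Thus the Lagrangian on this ray equals
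$$\langle q,g(0)\rangle+r\,(q_{i_m}-\langle c,e^m\rangle).$$
Every $q\in\ell^{s'}_+$ is bounded, so the slope is negative for some $m$. Hence $d_1\equiv-\infty$, and Proposition 1 completes the proof. ∎

## 3 The strong duality theorem and optimality conditions

**Theorem 3.** *Assume (CQ), and (U) with ratio $\theta$, where $\beta\theta^s<1$. If $\inf(P)$ is finite, then*
$$\inf(P)=\max(P_1^*)=\max(P_2^*)=\max(P_3^*).$$
*Moreover, there are $\delta>0$ and $C\in\mathbb R$ such that*
$$d_1(q)\le C-\delta\,\|(q_i)_{i\in N}\|_{s'}\qquad\text{for all }q\in\ell^{s'}_+(I).\tag{2}$$

For finite $N$, both (U) and $\beta\theta^s<1$ hold automatically, so Theorem 3 contains Theorem A. Together with Theorem 2 it shows that, for given $(S_i)$, $s$ and $\theta\in(0,1)$, strong duality holds for all such problems if and only if $\beta\theta^s<1$. It holds for all $\theta$ if and only if the growth is subexponential.

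**Proof.** *Step 1: multipliers for $N$.* For $b\in\ell^s(N)$ let
$$H(b)=\inf\{f(x):x\in X,\ g_i(x)\le0\ (i\in L),\ g_i(x)\le b_i\ (i\in N)\}.$$
This function is convex and finite at $0$. By Proposition 2 it is bounded above near $0$. Such a function has a subgradient at $0$ [4, Chapter I]. So there is a $q\in\ell^{s'}(N)$ with
$$H(b)+\langle q,b\rangle\ge\inf(P)\qquad\text{for all }b.$$
Since $H$ is nonincreasing, $q\ge0$.

Let $x\in X$ satisfy the constraints in $L$. Take $b_i=g_i(x)$ on a finite subset of $N$ and $b_i=\max\{g_i(x),0\}$ elsewhere. Then $b\in\ell^s$ and $H(b)\le f(x)$. Letting the finite subset increase to $N$, we obtain
$$F(x):=f(x)+\sum_{i\in N}q_ig_i(x)\ge\inf(P).\tag{3}$$
In particular the series is finite at $x^0$, and hence everywhere.

*Step 2: multipliers for $L$.* If $L=\emptyset$, then (3) already gives $d_1(q)\ge\inf(P)$. Otherwise put $g_L=(g_i)_{i\in L}$ and
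$$\psi(y)=\inf\{F(x):x\in X,\ g_L(x)=y\},\qquad y\in\mathbb R^L .$$
This function is convex, with domain $g_L(X)$. By (CQ), the point $y^0=g_L(x^0)\le0$ lies in $\operatorname{rint}g_L(X)$. By (3), $\psi(y)\ge\inf(P)$ for all $y\le0$. Thus $\psi$ is finite at a relative interior point of its domain, and so it is proper.

Apply Theorem A to the minimization of $\psi$ subject to $y\le0$. It gives a $q_L\ge0$ such that $\psi(y)+q_L^Ty\ge\inf(P)$ on $g_L(X)$. Appending $q_L$ to $q$, we obtain $d_1(q)\ge\inf(P)$.

*Step 3: the other duals.* Theorem 1 provides a $p$ with $d_3(p,q)=d_1(q)=\inf(P)$. By Proposition 1, $d_2(p)=\inf(P)$ as well.

Finally, let $q\in\ell^{s'}_+(I)$ be arbitrary. The points $y$ of Proposition 2 give $d_1(q)\le C-\sum_{i\in N}q_i|b_i|$ whenever $\|b\|_s\le\delta$. This is (2). ∎

**Theorem 4.** *Under the assumptions of Theorem 3, a point $\bar x\in G$ solves $(P)$ if and only if there are $p\in E^*$ and $q\in\ell^{s'}_+(I)$ such that*

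*(i) $f(\bar x)+f^*(p)=\langle p,\bar x\rangle$,*

*(ii) $q_ig_i(\bar x)=0$ for all $i\in I$,*

*(iii) $\bar x$ minimizes $\langle p,x\rangle+\langle q,g(x)\rangle$ over $X$.*

**Proof.** We argue as in [13, Theorem 4]. If $d_3(p,q)$ is finite, then $f(\bar x)-d_3(p,q)$ is the sum of three nonnegative terms:
$$f(\bar x)+f^*(p)-\langle p,\bar x\rangle,\qquad-\langle q,g(\bar x)\rangle,$$
$$\langle p,\bar x\rangle+\langle q,g(\bar x)\rangle-\inf_{x\in X}[\langle p,x\rangle+\langle q,g(x)\rangle].$$
If $\bar x$ solves $(P)$ and $(p,q)$ solves $(P_3^*)$, all three terms vanish by Theorem 3. Conversely, (i)–(iii) give $f(\bar x)=d_3(p,q)\le\inf(P)$. ∎

Although Example 1 excludes arbitrary infinite affine systems, infinitely many equations are admissible if they have a margin on both sides. Consider additional affine equations $h_j(x)=0$, $j\in N_0$, each dualized as two inequalities. We assume that (A3) holds for the $g_i$ and $h_j$ together, and we compute $\beta$ from all their supports.

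**Theorem 5.** *Let $L=\emptyset$ and $\operatorname{aff}X=E$, and let (CQ) hold at a point $x^0$ that satisfies the equations. Suppose that, for every $\sigma\in\{-1,1\}^{N_0}$, the family consisting of the $g_i$ and the $\sigma_jh_j$ satisfies (U) at some point $x^\sigma$, with constants $\rho,\gamma,\Lambda$ independent of $\sigma$. If $\beta\theta^s<1$ and $\inf(P)$ is finite, then all three duals are solvable and have the value $\inf(P)$.*

**Proof.** Let $b\in\ell^s(N\cup N_0)$ be small, and take $w$ from Step 1 of the proof of Proposition 2. It does not depend on $\sigma$. The set
$$Y=\{z\in\Omega:|z_v-x_v^0|\le\rho w_v\ (v\in V),\ g_i(z)\le-|b_i|\ (i\in N)\}$$
is convex and compact in the product topology. Its points lie in $E$, within distance $C_1\|b\|_s$ of $x^0$. By that step, for each $\sigma$ it contains a point $z$ with $\sigma_jh_j(z)\le-|b_j|$ for all $j$.

Suppose that no $z\in Y$ satisfies $h_j(z)=b_j$ for all $j$. The image of $Y$ in the product space $\mathbb R^{N_0}$ is compact and convex. Separation therefore gives a finitely supported $\lambda$ with $\sum_j\lambda_j(h_j(z)-b_j)>0$ on $Y$. Choosing $\sigma$ with $\sigma_j\lambda_j\ge0$ for all $j$ yields a contradiction.

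Hence the value function $H$, now defined with the equations $h_j(x)=b_j$ included, is bounded above near $0$. Steps 1 and 3 of the proof of Theorem 3 then apply, since $(h_j(x))_j\in\ell^s$ by (1). The multipliers of the equations are split into their positive and negative parts. ∎

## 4 The size of the dual solutions

We return to the setting of Theorem A. Let $x'$ be its Slater point and put $\gamma_i=-g_i(x')\ge0$. The classical estimate for a solution $q$ of $(P_1^*)$ is
$$\sum_i\gamma_iq_i\le f(x')-\inf(P),\tag{4}$$
see for instance [8]. For an objective that is a sum over the blocks, the right-hand side may grow in proportion to $|V|$. Lemma 1 allows us to localize this estimate.

Split $\mathbb R^n$ into blocks in any way. For every $i\in I$, affine or not, let $g_i$ depend only on the blocks in a nonempty set $S_i$. Let $x^0$ now be any feasible point such that all mixtures of $x^0$ and $x'$ lie in $X$. This holds for every feasible point if $X$ is a product over the blocks. Choose the following constants.

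- $\Lambda_i\ge0$ bounds $g_i$ from above at the mixtures. Put $\theta_i=\Lambda_i/(\Lambda_i+\gamma_i)$, with $0/0=0$.
- $c_v\ge0$ bounds the increase of $f$ when $x^0_v$ is replaced by $x'_v$ in a mixture.

For $J\subseteq I$, consider the chains $i_0,\dots,i_r$, $r\ge0$, with $i_0\in J$, $S_{i_{l-1}}\cap S_{i_l}\ne\emptyset$ for $l=1,\dots,r$, and $v\in S_{i_r}$. Let $K_J(v)$ be the largest product $\theta_{i_1}\cdots\theta_{i_r}$ over these chains. The empty product is $1$, and $K_J(v)=0$ if there is no chain.

**Theorem 6.** *(a) Under the assumptions of Theorem A and with the choices just made, every solution $q$ of $(P_1^*)$ and every solution $(p,q)$ of $(P_3^*)$ satisfies*
$$\sum_{i\in J}\gamma_iq_i\le f(x^0)-\inf(P)+\sum_vc_vK_J(v)\qquad\text{for all }J\subseteq I.\tag{5}$$

*(b) Let a finite family $(S_i)$, numbers $\gamma_i>0$, $\Lambda_i\ge0$, $c_v\ge0$, a set $J$ and $t\in(0,1)$ be given. There is a problem with these constants in which $x^0$ is optimal and every solution of $(P_1^*)$ satisfies*
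$$\sum_{i\in J}\gamma_iq_i\ge(1-t)\sum_vc_vK_J(v).$$

**Proof.** (a) Put $w=K_J$ and $z=z(w)$. The point $z$ is a convex combination of mixtures, so $z\in X$. Appending $j$ to a chain shows that $\min_{S_j}w\ge\theta_j\max_{S_j}w$. By Lemma 1, $g_j(z)\le0$ for all $j$. For $i\in J$ we have $w=1$ on $S_i$, and hence $g_i(z)=-\gamma_i$.

With the mixtures $z^t$ from the proof of Lemma 1,
$$f(z)\le\int_0^1f(z^t)\,dt\le f(x^0)+\sum_vc_vw_v .$$
For both kinds of dual solution, $\inf(P)=d_1(q)\le f(z)-\sum_{i\in J}\gamma_iq_i$. This proves (5).

(b) Take $X=[0,2]^V$, $f(x)=\sum_vc_vx_v$, $x'\equiv1$ and $x^0=tK_J$. Define
$$g_i(x)=\frac{\gamma_i}{1-t}\Big(t-\min_{S_i}x\Big)\quad(i\in J),\qquad g_j(x)=\Lambda_j\max_{S_j}x-(\Lambda_j+\gamma_j)\min_{S_j}x\quad(j\notin J).$$
Then $g_j(x')=-\gamma_j$ for all $j$, and $x^0$ is feasible. The mixtures have entries in $[0,1]$, and these entries are at least $t$ on $S_i$ for $i\in J$. So the prescribed $\Lambda_j$ and $c_v$ are valid bounds.

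By induction along chains, every feasible $x$ satisfies $x\ge tK_J$. Hence $x^0$ is optimal. Evaluating the Lagrangian of a dual solution at $x=0$ gives
$$t\sum_vc_vK_J(v)=\inf(P)\le\frac t{1-t}\sum_{i\in J}\gamma_iq_i .\qquad∎$$

The choice $x^0=x'$, $c_v=0$, $J=I$ recovers (4). Suppose instead that $x^0$ is optimal, and that $\gamma_j\ge\gamma>0$, $\theta_j\le\theta<1$ and $c_v\le c$ for all $j$ and $v$. With distances taken in the graph of all the $S_j$, (5) gives
$$q_i\le\frac c\gamma\sum_v\theta^{\operatorname{dist}(v,S_i)}.$$
For supports of bounded diameter in a finite subset of $\mathbb Z^D$, this bound is independent of the numbers of variables and constraints.

We close with a converse in the setting of Section 1. On graphs of subexponential growth, (U) is also necessary for the boundedness of the nearly optimal multipliers, whatever the exponent $s$.

**Theorem 7.** *Let $\beta=1$, $X=E$ and $L=\emptyset$, and let $x^0\in E$ satisfy $g_i(x^0)<0$ for all $i$. Then (U) holds if and only if, for every continuous convex $f$ with $\inf(P)$ finite, the set $\{q\in\ell^{s'}_+:d_1(q)\ge\inf(P)-1\}$ is bounded.*

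**Proof.** If (U) holds, boundedness follows from (2). For the converse take $f(x)=\|x-x^0\|$, so that $\inf(P)=0$. Let $R$ exceed the norm of every element of the set in question, and put $\delta=1/R$.

*Step 1: one multiplier at a time.* Let $q\ge0$ be finitely supported with $\|q\|_{s'}=R$. Then some $x$ satisfies $\|x-x^0\|+\langle q,g(x)\rangle<-1$. By convexity, the point $z=x^0+(x-x^0)/\max\{1,\|x-x^0\|\}$ satisfies $\langle q,g(z)\rangle\le-1$. By scaling, every finitely supported $q\ge0$ admits a $z$ with
$$\|z-x^0\|\le1,\qquad\langle q,g(z)\rangle\le-\delta\|q\|_{s'}.\tag{6}$$

*Step 2: passing to the $\ell^1$-norm.* Let $Q=\{y\in\Omega:|y_v-x^0_v|\le1\text{ for all }v\}$, and let $M$ be the constant of (A3) on $Q$. Choose $\tau\in(0,1)$ with $M\Delta(1-\tau)\le\delta/2$, and put $\omega_i^u=\tau^{\operatorname{dist}(u,S_i)}$. Since $\beta=1$, there is a finite $Z\ge1$ with $\sum_u\omega_i^u\le Z$ for all $i$. Then also $\sum_u\tau^{\operatorname{dist}(u,v)}\le Z$ for all $v$.

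Fix a finitely supported $q\ge0$. For $u\in V$, apply (6) to $q^u=(\omega^u_iq_i)_i$, and write the resulting point as $x^0+e^u$. Define $y\in Q$ by
$$y_v=x_v^0+\frac1Z\sum_u\tau^{\operatorname{dist}(u,v)}e^u_v .$$
For $v\in S_i$ the coefficient $\tau^{\operatorname{dist}(u,v)}$ lies between $\tau\omega_i^u$ and $\omega_i^u$. Replacing it by $\omega_i^u$ gives, on $S_i$, a convex combination of $x^0$ and the points $x^0+e^u$. Jensen's inequality, $g_i(x^0)\le0$ and (A3) therefore yield
$$g_i(y)\le\frac1Z\sum_u\omega_i^u\Big[g_i(x^0+e^u)+M(1-\tau)\max_{v\in S_i}|e^u_v|\Big].$$

Multiply by $q_i$ and sum over $i$. By Hölder's inequality, $\sum_iq_i^u\max_{v\in S_i}|e^u_v|\le\Delta\|q^u\|_{s'}$. Moreover, $\|q^u\|_{s'}\ge\Delta^{-1}\sum_{i:\,u\in S_i}q_i$. With (6) we obtain
$$\langle q,g(y)\rangle\le-\frac\delta{2Z}\sum_u\|q^u\|_{s'}\le-\gamma\sum_iq_i,\qquad\gamma:=\frac{\delta}{2Z\Delta}.$$

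*Step 3: compactness.* For a finite nonempty $J\subseteq N$, the finite-dimensional minimax theorem now gives $\min_{y\in Q}\max_{i\in J}g_i(y)\le-\gamma$. So the closed sets $\{y\in Q:g_i(y)\le-\gamma\}$ have the finite intersection property. As $Q$ is compact in the product topology, they have a common point $x'$. This is (U). ∎
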